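# The Cost of Replacing Branching by Cuts in Nonconvex Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how many globally valid cuts are needed to do the work of a spatial branching tree. The tree has $T$ leaves, each discarded by Reformulation-Linearization Techniques (RLT) with margin $2^{-L}$. The cuts are polynomial inequalities of degree at most $d$ in the original variables, each implied by at most $t$ nonnegative combinations of earlier inequalities. This covers RLT, semidefinite cuts, bound tightening and all disjunctions with $t$ terms. Fix $d,t\ge2$, let $T$ be large, and let $L$ exceed a fixed power of $T$. The worst-case number of cuts is then $L^{\Theta(T)}$ for $d=2,3$, and $L^{\Theta(\log T)}$ for every $d\ge4$. In contrast, $2T-1$ cuts suffice once 0-1 variables record the branching decisions. On an explicit family of bilinear problems, one such variable reduces the number of quadratic cuts from exponential in $T$ to linear.

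**Key words:** Nonconvex quadratic programming, RLT, spatial branching, disjunctive cuts, branch and cut, proof complexity.

## 1 Introduction

The nonconvex quadratically constrained quadratic programming problem is

$$QQP\qquad \min_{x\in X}\ Q^0(x)\quad\text{s.t.}\quad Q^k(x)\le b_k,\qquad k=1,\dots,\bar k,$$

where $X\subset\mathbb R^n$ is a polytope and the $Q^k$ are quadratic. To certify an incumbent value $z$ within a tolerance $\epsilon_z$, one shows that the system

$$g_k(x)\ge0,\qquad k=0,1,\dots,\bar k,\tag{1}$$

has no solution in $X$, where $g_0=z-\epsilon_z-Q^0$ and $g_k=b_k-Q^k$ for $k\ge1$. The two tools for doing so are branching and cutting.

Audet, Hansen, Jaumard and Savard [3] combined them in an algorithm whose cuts are all valid throughout the tree. To obtain this property they attach a new variable $\delta$ to each branching value, and they confine bound tightening to the root. We ask whether the new variables are necessary. Without them, branching adds nothing to a set of globally valid cuts, because the relaxation at a node is the union of those at its two sons. The question is therefore whether cuts alone can do the work of a tree, and at what cost.

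We answer it for a wide family of cuts. A cut has *order* $t$ if it follows from $t$ nonnegative combinations of known inequalities. Its *degree* $d$ may exceed two, as in RLT for polynomial programs [20]. A tree is measured by its number $T$ of leaves and by the margin $2^{-L}$ with which they are discarded.

First, we convert any tree into cuts of order two. For a given tree, their number is polynomial in $L$ and independent of $n$. With cuts of degree four, it is quasi-polynomial in $T$ and $L$. Second, we show that the exponents of these conversions are optimal up to constant factors. For fixed $d,t\ge2$, large $T$, and $L$ above a fixed power of $T$, the outcome is as follows.

| Cuts of order $t$ | Worst-case number of cuts |
|---|---|
| degree $2$ or $3$, original variables | $L^{\Theta(T)}$ |
| any fixed degree $d\ge4$, original variables | $L^{\Theta(\log T)}$ |
| with the variables $\delta$ | at most $2T-1$ |

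The last row is a standard observation. The first two show that no fixed level of RLT variables can replace the variables $\delta$ at polynomial cost.

The lower bounds require bounded order and small margins. They place no restriction on the coefficients, the density or the reuse of cuts. The upper bounds convert a given tree and are not a method for finding cuts without one.

Section 2 reviews earlier work and defines trees and cuts. Section 3 gives the conversions. Section 4 shows that a random rescaling of the variables simplifies all the cuts of a short proof at once. Section 5 deduces the lower bounds and the main theorem.

## 2 Branching Trees and Global Cuts

### 2.1 Survey

In 0-1 programming, a cut found at a node can be lifted to the whole tree (Balas, Ceria and Cornuéjols [4]). Basu, Conforti, Di Summa and Jiang [5] show that cuts from variable disjunctions are then at least as efficient as branching on variables. They also show that this fails for general integer variables, and Cook, Kannan and Schrijver [11] give a mixed-integer problem that no finite sequence of split cuts solves. These separations, the closest to ours, concern specific disjunctions and linear cuts. In the other direction, Fleming et al. [15] convert integer branching trees with small coefficients into quasi-polynomially many Chvátal-Gomory cuts. We borrow their device of treating the smaller subtree first.

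For QQP, convexification without branching is studied by Kojima and Tunçel [18], Saxena, Bonami and Lee [19], and Bienstock, Chen and Muñoz [8]. New families of cuts continue to appear [12], [16], and Ahmadi et al. [1] combine algebraic certificates with disjunctions. We know of no earlier bounds that compare the number of cuts of arbitrary type with the size of a spatial tree.

Defining a cut by logical implication is usual in proof complexity [6], [14]. The ellipsoids of Section 3 resemble those with which Eisenbrand, Hähnle and Niemeier [13] cover a cube. Our lower bounds follow the restriction and width method for resolution [2], [7], with random rescaling in place of random restriction. They encode clauses by sign patterns, an idea of Klee, Ladner and Manber [17]. They rely on continuous variables and imply nothing about 0-1 problems.

### 2.2 Branching Trees

**Definition 2.1** *A* tree *for (1) is a finite binary tree in which each inner node carries an affine function $h$ with $|h|\le1$ on $X$. The edges to its sons have the* labels *$h$ and $-h$, which stand for $h\ge0$ and $-h\ge0$. The tree has* margin *$2^{-L}$, for an integer $L\ge1$, if at each leaf there is an identity*

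$$-G=2^{-L}+R+\sum_{s=1}^M\lambda_s\,h_s\,\ell_s,\qquad\lambda_s\ge0,\quad\sum_s\lambda_s\le1.\tag{2}$$

*Here $G$ is a nonnegative combination of the $g_k$, the function $R$ is nonnegative on $X$, and each $h_s$ is a label on the path to the leaf. Each $\ell_s$ is either such a label or an affine function with $0\le\ell_s\le1$ on $X$.*

After merging similar terms we may assume $M\le T^2$.

Suppose that the RLT relaxation of each leaf is infeasible. Farkas' lemma and a normalization then give (2) for some $L$. The term $R$ absorbs every inequality valid on $X$, including the classes $\mathcal C_I$ and $\mathcal C_{II}$ of [3]. The active cuts of the classes $\mathcal C_{III}$ and $\mathcal C_{IV}$ are products $h_s\ell_s$. For rational data, $L$ is polynomial in the encoding length of the linear programs at the leaves.

### 2.3 Global Cuts

We identify a polynomial inequality $p\ge0$ with its linearization, in which each monomial becomes a variable.

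**Definition 2.2** *A* derivation *of degree $d$ and order $t$ is a sequence of cuts $p_1\ge0,\dots,p_N\ge0$ of degree at most $d$ with the following property. For each $j$ there are nonnegative combinations $G_1,\dots,G_t$ of the $g_k$ and of $p_1,\dots,p_{j-1}$ such that*

$$x\in X,\ G_1(x)\ge0,\ \dots,\ G_t(x)\ge0\quad\Longrightarrow\quad p_j(x)\ge0.$$

*It is a* refutation *if $p_N$ is a negative constant.*

The definition covers the following operations.

- Any inequality valid on $X$, such as a semidefinite cut, has order one.
- A bound computed by linear programming over the current relaxation has order one.
- The product of two known inequalities has order two.
- A cut from a disjunction with $t$ terms covering $X$ has order $t$. The terms may be arbitrary sets, each strengthened by any inequalities valid on it, since Farkas' lemma supplies one combination per term.

In particular, the pre-processing phase of [3] has order two. Intersection cuts may use an unbounded number of combinations and are not covered in general.

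Now introduce a 0-1 variable $\delta_h$ for each label $h$, with $\delta_{-h}=1-\delta_h$ and $h\ge\delta_h-1$. Include these conditions in the domain $X$. The usual simulation of a tree by cuts [10] then applies.

**Proposition 2.3** *With the variables $\delta$, a tree with $T$ leaves and any margin gives a refutation of order two with $2T-1$ linear cuts.*

**Proof:** At each node take the cut $\sum_h(1-\delta_h)\ge1$, the sum being over the labels on the path to the node. If the cut of a leaf is violated, all its labels are nonnegative, so $G<0$ by (2). The cut of an inner node follows from those of its sons. The cut of the root is $0\ge1$. ∎

**Example 2.4** Let $V^+$ and $V^-$ be disjoint sets of size $m\ge2$. The system $\mathcal A(m,\epsilon)$, for $\epsilon>0$, has the variables $y,x_i\in[-1,1]$ and $a_i,b_i,u_i\in[0,1]$, where $i\in V^+\cup V^-$. For each sign $\sigma$ its constraints are

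$$\sigma a_iy-b_ix_i\le-\epsilon\qquad(i\in V^\sigma),\tag{3}$$

$$\sum_{i\in V^\sigma}u_ix_i\le-\epsilon.\tag{4}$$

Branch on the sign of $y$. In the son $\sigma y\ge0$, branch in turn on the sign of each $x_i$ with $i\in V^\sigma$. The son $x_i\le0$ contradicts (3), and the last remaining node contradicts (4). This tree has $2m+2$ leaves, and it has margin $2^{-L}$ when $\epsilon\ge m2^{-L}$. It amounts to one dichotomy followed by one pass of bound tightening in each son.

The single variable $\delta_y$ also suffices. Constraint (3) implies $u_ix_i\ge\delta_{\sigma y}-1$. Summing these cuts and using (4) gives $\delta_{\sigma y}\le0$ for both signs, a contradiction. This takes $2m+3$ cuts. ∎

## 3 Replacement of Branching by Cuts

A node of a tree is a polyhedron, and its complement is not described by one inequality of low degree. We exclude it piece by piece, using ellipsoids that shrink geometrically near its facets.

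### 3.1 A Class of Ellipsoidal Cuts

Fix $0<\eta\le1/2$ and an integer $K\ge10\log_2(1/\eta)$. Set $\theta=K^{-2}$, $q=1+\theta$ and $\rho_j=\eta q^j$. For $0\le j\le K^3$, a *parabola of level $j$* is a function

$$\phi(s)=\Big(\frac{s-\alpha}{\rho_j}\Big)^2,\qquad\alpha\in\theta\rho_j\mathbb Z,\quad|\alpha|\le2\rho_j.$$

There are $(K^3+1)(4K^2+1)<K^6$ parabolas. A parabola is *basic* if $j=0$ or $|\alpha|\ge\rho_j$. It is *positive* if it is basic and $\alpha\ge0$. A positive parabola satisfies

$$\phi(s)<1\quad\Longrightarrow\quad s>-\eta.\tag{5}$$

**Proposition 3.1** *Let $U\ge0$ and $|h|\le1$ on $X$, and let $c\le1$. Suppose that $U+\phi(h)\ge c$ is known for every basic parabola $\phi$. Then $U\ge c-5/K$ can be derived with one cut of order two for each remaining parabola, and one last cut.*

**Proof:** We derive $U+\phi(h)\ge c-4j\theta^2$ for all parabolas of level $j$, by induction on $j$. Consider a nonbasic parabola of level $j+1$, with center $\alpha$, so that $|\alpha|<q\rho_j$. On each side of $\alpha$ there is a point of $\theta\rho_j\mathbb Z$ at a distance between $\theta\rho_j$ and $2\theta\rho_j$. Its absolute value is at most $(1+3\theta)\rho_j\le2\rho_j$, so it is the center of a parabola of level $j$.

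Let $x\in X$ violate the new cut, and put $s=|h(x)-\alpha|/\rho_j$. Then

$$U(x)+s^2/q^2<c-4(j+1)\theta^2,$$

so $s<q$ and $s(1-q^{-2})\le q-q^{-1}\le2\theta$. Of the two parabolas just found, let $\phi$ be the one centered on the same side of $\alpha$ as $h(x)$. Then

$$\phi(h(x))\le s^2-2\theta s+4\theta^2\le s^2/q^2+4\theta^2,$$

and $x$ violates the cut of $\phi$. The new cut therefore has order two.

At the last level, $\rho_j\ge\eta2^K\ge K^2$. The parabola centered at $0$ is then at most $\theta^2$ on $[-1,1]$. Its cut gives $U\ge c-(4K^3+1)\theta^2\ge c-5/K$. ∎

Each of these steps is an ordinary disjunctive cut, obtained by dividing the range of $h$ at $\alpha$ and $\alpha\pm\rho_{j+1}$.

### 3.2 Conflict Lists

In this subsection, all polynomials $h$ have degree at most $e$ and satisfy $|h|\le1$ on $X$. A *conflict list* is a sequence $C_1,\dots,C_S=\emptyset$ of sets of such polynomials, each set $C$ being of one of two kinds.

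i- *Initial:* some nonnegative combination $G$ of the $g_k$ is negative at every point of $X$ where $h\ge-\eta$ for all $h\in C$. This holds in particular if there is no such point.

ii- *Derived:* there are a polynomial $h$ and two earlier sets, one contained in $C\cup\{h\}$ and the other in $C\cup\{-h\}$.

**Proposition 3.2** *A conflict list whose sets have at most $r$ elements gives a refutation of degree $2e$ and order two with at most $SK^{6r+6}$ cuts, where $K=10S\lceil\log_2(1/\eta)\rceil$.*

**Proof:** For each $j$, and each choice of a positive parabola $\phi_h$ for every $h\in C_j$, we derive

$$U:=\sum_{h\in C_j}\phi_h(h)\ \ge\ 1-5j/K.$$

There are at most $K^{6r}$ choices. If $C_j$ is initial, the cut follows from $G\ge0$ by (5).

Let $C_j$ be derived by means of $h$, and let $\phi$ be basic. Then $\phi(h)$ is a positive parabola evaluated at $h$ or at $-h$. Hence $U+\phi(h)$ is at least the left-hand side of a cut of one of the two earlier sets, and $U+\phi(h)\ge1-5(j-1)/K$ is a cut of order one. Proposition 3.1 completes the step, with at most $K^6$ cuts in all.

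The cut of the empty set is $0\ge1-5S/K$, and its right-hand side is at least $1/2$. ∎

### 3.3 Conversion of a Tree

**Proposition 3.3** *Suppose that (1) has a tree with $T\ge2$ leaves, depth $D$ and margin $2^{-L}$. Then it has refutations of order two*

*(i) of degree two, with $(TL)^{O(D)}$ cuts;*

*(ii) of degree four, with $(TL)^{O(\log T)}$ cuts.*

*The implied constants are absolute.*

**Proof:** We use the fact that a product of two numbers in $[-\eta,1]$ is at least $-\eta$.

(i) Take $\eta=2^{-L-1}$, and associate with each node the set of labels on its path. By (2), the set of a leaf is initial. The set of an inner node is derived from those of its sons. Apply Proposition 3.2 with $e=1$, $r=D$ and $S=2T-1$.

(ii) Take $\eta=2^{-L}/(16T^2)$. At each inner node, call *light* the edge to the son with fewer leaves, breaking ties arbitrarily, and call the other edge *heavy*. For a leaf $v$, let $\Gamma_v$ be the set of labels of the light edges on its path. Then $|\Gamma_v|\le\log_2T$. We visit the leaves in depth-first order, light edges first, and put $\Gamma_v$ on the list when visiting $v$. The last leaf has $\Gamma_v=\emptyset$.

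Let $h$ label a heavy edge on the path to $v$. Take the other edge from the same node, then follow heavy edges. This leads to an earlier leaf $v'$ with $\Gamma_{v'}\subseteq\Gamma_v\cup\{-h\}$. Hence one derived step removes any label of the path that is not in $\Gamma_v$ from a listed set containing $\Gamma_v$.

Using the identity (2) at $v$, define

$$F_j=3(j+1)\eta+\frac12\sum_{s\le j}\lambda_sh_s\ell_s,\qquad0\le j\le M.$$

These functions are quadratic, and $|F_j|\le1$ on $X$. The following sets are initial.

- The set $\{-F_0\}$, since $F_0>\eta$.
- The set $\{-F_j,F_{j-1},h_j,\ell_j\}$, with $\ell_j$ omitted if it is not a label of the path. Indeed, if the last three functions are at least $-\eta$, then $F_j\ge-\eta-\eta/2+3\eta>\eta$.
- The set $\{F_M\}$. Indeed, $F_M\ge-\eta$ gives $\sum_s\lambda_sh_s\ell_s\ge-(6M+8)\eta>-2^{-L}$, so $G<0$.

Suppose that a subset of $\Gamma_v\cup\{-F_{j-1}\}$ is listed. Together with the second initial set it gives $\Gamma_v\cup\{-F_j,h_j,\ell_j\}$. At most two removals then give $\Gamma_v\cup\{-F_j\}$. For $j=M$, one more step with $\{F_M\}$ gives $\Gamma_v$.

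Each leaf uses at most $4M+3$ sets. Apply Proposition 3.2 with $e=2$, $r\le\log_2T+3$ and $S\le7T^3$. ∎

## 4 Selection of a Scaling

We now prepare the lower bounds. Fix $d,t\ge2$. Throughout this section $n$ is large and $L\ge n^C$, where $C$ is a large constant depending on $d$ and $t$. The domain $X$ is a product of intervals $[-1,1]$ and $[0,1]$. There are at most $n$ constraints $F\le-\epsilon$, where each $F$ is a quadratic form and $0<\epsilon\le n2^{-L}$.

Write $\|p\|$ for the largest absolute value of a coefficient of $p$, and set

$$B=\binom{n+d}{d},\qquad\Lambda=\lfloor L/20\rfloor,\qquad\gamma=\big\lceil4d(n+1)\log_2\big(512d(n+1)L^n\big)\big\rceil.$$

Since $n^2\le\gamma=O(n^2\log L)$, the number $2^\gamma$ exceeds any fixed polynomial in $n$. For $C$ large we also have

$$B^2(44\gamma+1)/\Lambda<L^{-1/4}.\tag{6}$$

### 4.1 Lines and Test Points

By Carathéodory's theorem, each combination in Definition 2.2 needs at most $B$ terms. List the constraints, the cuts and the partial sums of these combinations, omitting zero polynomials. A refutation with $N$ cuts becomes a list of at most $n+(tB+1)N\le LN$ polynomials, called *lines*. Each line is a constraint, or is implied on $X$ by at most $t$ earlier lines.

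Suppose that we are given *test points* in $X$, each with a *type* in a finite set $V$. Let $I(p)$ be the set of types of the test points at which $p<0$.

**Proposition 4.1** *Suppose that every type occurs and that $|I(p)|\le1$ for every constraint. If $1\le\mu<|V|$, then some line satisfies $\mu/t<|I(p)|\le\mu$.*

**Proof:** The last line has $I(p)=V$. The first line with $|I(p)|>\mu$ is not a constraint. Its set $I(p)$ is contained in the union of those of at most $t$ earlier lines, and the largest of these has the required size. ∎

### 4.2 Random Rescaling

Let $E$ be a finite set. Give the $i$-th variable a *weight* $\omega_i\in\mathbb Z^E$ with at most two nonzero entries and $\|\omega_i\|_1\le4$. The weight of a monomial is the sum of the weights of its factors. We assume that, within each form $F$, all monomials have the same weight.

For $\xi\in\{1,\dots,\Lambda\}^E$, substitute $2^{-5\Lambda+\langle\omega_i,\xi\rangle}x_i$ for $x_i$ in every line, and normalize so that $\|p\|=1$. From now on we work in these new coordinates. The scale factors lie in $[2^{-9\Lambda},2^{-\Lambda}]$, and $2^{-18\Lambda}\ge\epsilon$. This has two consequences.

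- A point belongs to the domain if its coordinates have the permitted signs and absolute values at most $2^\Lambda$.
- A point satisfies the constraint $F\le-\epsilon$ if $F\le-1$ in the new coordinates.

Call a monomial of a line $p$ *dominant* if its coefficient has absolute value at least $2^{-22\gamma}$. Let $p^*$ be the sum of the dominant terms, and let $J(p)\subseteq E$ be the union of the supports of their weights.

**Proposition 4.2** *Let $k\ge1$ be an integer. If there are at most $L^{k/4}$ lines, then for some $\xi$ every line satisfies $|J(p)|\le2dk$.*

**Proof:** Choose $\xi$ uniformly. The weight of a monomial has at most $2d$ nonzero entries. If $|J(p)|>2dk$, we can therefore pick dominant monomials $m_0,\dots,m_k$ such that, for each $j\ge1$, the support of the weight of $m_j$ contains an index $e_j$ lying in none of the earlier supports.

Fix one of the at most $B^{k+1}$ sequences of monomials of $p$ having this support property, and fix its indices $e_j$. Reveal the other coordinates of $\xi$ first, then $\xi_{e_1},\dots,\xi_{e_k}$ in order. Consider the binary logarithm of the ratio of the absolute coefficients of $m_j$ and $m_0$. It is an affine function of $\xi_{e_j}$ with nonzero integer slope, and it does not depend on coordinates revealed later. If both monomials are dominant, it lies in $[-22\gamma,22\gamma]$. This leaves at most $44\gamma+1$ values for $\xi_{e_j}$.

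The probability that $|J(p)|>2dk$ is thus at most $B^{k+1}((44\gamma+1)/\Lambda)^k$, which is less than $L^{-k/4}$ by (6). Summing over the lines gives the result. ∎

### 4.3 Choice of Generic Values

The other terms of a line can be neglected only if no cancellation occurs at the test points. These points will depend on parameters, which we choose as follows.

**Proposition 4.3** *Consider at most $L^n$ Laurent polynomials in $M\le n+1$ variables, with all exponents in $[-2d,2d]$. There is a point $\pi\in[1,5/4]^M$ at which each of them satisfies $|f(\pi)|\ge2^{-\gamma}\|f\|$.*

**Proof:** Let $0<r\le1$, and suppose first that $M=1$ and $f\ne0$. Write $\pi^{2d}f(\pi)=a\prod_j(\pi-z_j)$, with at most $4d$ complex roots. Then $\|f\|\le|a|\prod_j(1+|z_j|)$.

A uniform $\pi\in[1,5/4]$ is at distance at least $r$ from all roots, except with probability at most $32dr$. In that event $1+|z_j|\le4|\pi-z_j|/r$ for each $j$, and so $|f(\pi)|\ge(r/8)^{4d}\|f\|$.

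For general $M$, expand $f$ in its last variable. One coefficient has norm $\|f\|$. By induction, $|f(\pi)|\ge(r/8)^{4dM}\|f\|$ except with probability at most $32dMr$. Take $r=1/(64dML^n)$ and sum over the polynomials. ∎

## 5 Lower Bounds and Main Theorem

In each of the two proofs below, we rescale a short refutation and show that no line has a set $I(p)$ of intermediate size. This contradicts Proposition 4.1.

### 5.1 Cuts of Degree Two or Three

**Proposition 5.1** *For each $t\ge2$ there are $c,C>0$ with the following property. If $m\ge C$, $L\ge m^C$ and $0<\epsilon\le m2^{-L}$, then every refutation of $\mathcal A(m,\epsilon)$ of degree three and order $t$ has at least $L^{cm}$ cuts.*

**Proof:** Here $n=8m+1$ and $d=3$. Let $k=\lfloor m/(12t)\rfloor$, and suppose that there are at most $L^{k/4}$ lines. A contradiction will give $N>L^{k/4-1}$, which proves the proposition.

*Scaling.* Take $E=V=V^+\cup V^-$. Give $y$ the weight $0$, and give $x_i,u_i,b_i,a_i$ the weights $1,-1,3,4$ times the $i$-th unit vector. We call these four variables block $i$. By Proposition 4.2, we may assume that every line has $|J(p)|\le6k\le m/(2t)$.

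Consider a monomial of degree at most three whose weight vanishes at $i$. From block $i$ it contains either no variable or exactly the product $w_i=u_ix_i$. It contains at most one such product. Writing $J=J(p)$, we obtain

$$p^*=p_0+\sum_{i\notin J}c_iw_i,\tag{7}$$

where $p_0$ and the $c_i$ involve only $y$ and the blocks in $J$, and the $c_i$ are affine.

*Test points.* We use one parameter for each variable, marked with a hat, and one more parameter $\theta$. All lie in $[1,5/4]$. Let $H=2^{6\gamma}$. For a sign $\sigma$, start from the point

$$y=\sigma\hat y,\qquad a_i=3\hat a_i,\qquad b_i=\hat b_i,\qquad u_i=\hat u_i,\qquad x_i=\begin{cases}6\hat x_i&i\in V^\sigma,\\-\hat x_i&i\in V^{-\sigma}.\end{cases}$$

The left-hand side of (3) is at most $75/16-6$ on $V^\sigma$, and at most $-3+25/16$ on $V^{-\sigma}$. Both are below $-1$. The sum in (4) is at most $-m$ on $V^{-\sigma}$, and at most $75m/8$ on $V^\sigma$.

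For $j\in V^\sigma$, obtain the point $P_j$ by subtracting $11m\theta/u_j$ from $x_j$. This lowers $w_j$ by $11m\theta$. Hence $P_j$ satisfies every constraint except the constraint (3) of index $j$. Its coordinates are at most $14m$ in absolute value.

For distinct $i,l\in V^{-\sigma}$, obtain $P_{jil}$ from $P_j$ by the changes

$$x_i'=x_i+H\theta u_l,\qquad x_l'=x_l-H\theta u_i,\qquad a_l'=a_l+2H\theta,$$

$$u_i'=u_i-\theta x_l',\qquad u_l'=u_l+\theta x_i'.$$

The sum $w_i+w_l$ is unchanged. Since $x_i'\ge H/2$ and $u_i'\ge H$, the product $w_i$ increases by at least $H^2/2$. The left-hand sides of (3) do not increase, and $u_l'>0$. All coordinates are at most $4H\le2^\Lambda$ in absolute value.

The points $P_j$ and $P_{jil}$ are the test points of type $j$. They satisfy the hypotheses of Proposition 4.1. At each of them, every line satisfies

$$|p-p^*|\le B(4H)^32^{-22\gamma}\le2^{-2\gamma}.\tag{8}$$

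*Generic values.* Let $f$ be a line, or a difference $c_i-c_l$ taken from (7). Its value at a test point is a Laurent polynomial in the parameters, with exponents in $[-6,6]$. The terms free of $\theta$ are those of $f$, multiplied by constants of absolute value at least one. This Laurent polynomial therefore has norm at least $\|f\|$. There are fewer than $L^n$ such polynomials in all. By Proposition 4.3, we can fix the parameters so that

$$|f(P)|\ge2^{-\gamma}\|f\|\quad\text{for all such }f\text{ and all test points }P.\tag{9}$$

*Size of $I(p)$.* Fix a line $p$. Let $\Delta$ be the largest value of $\|c_i-c_l\|$ over indices $i,l\notin J$ that lie in the same set $V^+$ or $V^-$. One of two cases occurs.

i- $\Delta\ge H^{-3/2}$, and the maximum is attained by $i,l\in V^{-\sigma}$. Take any $j\in V^\sigma$. By (9), after exchanging $i$ and $l$ if necessary, $(c_i-c_l)(P_j)\le-2^{-\gamma}\Delta$. Passing from $P_j$ to $P_{jil}$ changes neither $y$ nor the blocks in $J$. By (7), it lowers $p^*$ by at least $2^{-\gamma}\Delta H^2/2\ge2^{2\gamma-1}$. Since $|p^*(P_j)|\le B(14m)^3\le2^\gamma$, inequality (8) gives $p(P_{jil})<0$. Hence $I(p)\supseteq V^\sigma$.

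ii- $\Delta<H^{-3/2}$. Suppose that $p(P)<0$ at a test point $P$ of type $j\in V^\sigma\setminus J$. By (9), $p(P)\le-2^{-\gamma}$. For any $j'\in V^\sigma\setminus J$, let $P'$ be the test point obtained by using $j'$ in place of $j$. Only $x_j$ and $x_{j'}$ change, and

$$|p^*(P')-p^*(P)|=11m\theta\,|(c_j-c_{j'})(P)|\le14m\cdot B\cdot4H\cdot H^{-3/2}\le2^{-2\gamma}.$$

By (8), $p(P')\le-2^{-\gamma}+3\cdot2^{-2\gamma}<0$. Hence either $I(p)\subseteq J$, or $I(p)\supseteq V^\sigma\setminus J$ for some $\sigma$.

In both cases, $|I(p)|\le m/(2t)$ or $|I(p)|\ge3m/4$. This contradicts Proposition 4.1 with $\mu=m/2$. ∎

The small constant $\epsilon$ can be moved out of the data.

**Corollary 5.2** *Let $m\ge C$ and $L=\lceil m^C\rceil$, with $c,C$ as above. Consider the bilinear problem of maximizing $s_0$ subject to the constraints of $\mathcal A(m,s_L)$, to $s_j=2s_{j+1}$ for $0\le j<L$, and to $0\le s_j\le1$. A tree with $2m+2$ leaves proves that its optimal value is $0$. Any derivation of degree three and order $t$ that ends with a bound $s_0\le\beta$, where $\beta<1$, has at least $m^{cm}$ cuts.*

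**Proof:** The origin is feasible, and the relaxation at each leaf of Example 2.4 gives $s_L\le0$. Substituting $s_j=2^{-j}$ turns the derivation into a refutation of $\mathcal A(m,2^{-L})$. ∎

This problem has coefficients in $\{0,\pm1,\pm2\}$ and size polynomial in $m$. The corollary concerns exact feasibility, since the chain of equations magnifies any residual.

### 5.2 Cuts of Any Fixed Degree

There is a constant $\beta>0$ such that, for every large even order, some cubic graph $(V,\mathcal E)$ has at least $\beta|I|$ edges leaving each set $I\subset V$ with $|I|\le|V|/2$ (Bollobás [9]). We encode the classical parity contradiction on such a graph [21].

Set $\chi_v=-1$ at one vertex and $\chi_v=1$ at all others. A choice of signs $s=(s_e)$ on the three edges at $v$ is *forbidden* if their product differs from $\chi_v$. The system $\mathcal B(V,\epsilon)$ has the variables $x_e\in[-1,1]$ and $z_{vse}\in[0,1]$, and the constraints

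$$\sum_{e\ni v}s_e\,z_{vse}\,x_e\le-\epsilon\qquad(v\in V,\ s\text{ forbidden at }v).\tag{10}$$

Every sign vector on $\mathcal E$ is forbidden at some vertex, because $\prod_v\chi_v=-1$. Branching on the signs of all the $x_e$ therefore gives a tree with $2^{3|V|/2}$ leaves. It has margin $2^{-L}$ for $\epsilon=3\cdot2^{-L}$.

**Proposition 5.3** *For all $d,t\ge2$ there are $c,C>0$ with the following property. If $|V|\ge C$ and $L\ge|V|^C$, then every refutation of $\mathcal B(V,3\cdot2^{-L})$ of degree $d$ and order $t$ has at least $L^{c|V|}$ cuts.*

**Proof:** Here $n=27|V|/2$. Let $k=\lfloor\beta|V|/(12dt)\rfloor$. As before, it suffices to exclude a list of at most $L^{k/4}$ lines.

Take $E=V\cup\mathcal E$, with unit vectors $\mathbf 1_v$ and $\mathbf 1_e$. Give $x_e$ the weight $\mathbf 1_e$, and give $z_{vse}$ the weight $\mathbf 1_v-\mathbf 1_e$. By Proposition 4.2, we may assume $|J(p)|\le2dk$ for every line.

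If a dominant monomial contains $z_{vse}$, then $v\in J(p)$. If it contains $x_e$, then either $e\in J(p)$ or it also contains some $z_{vse}$. Hence $p^*$ involves the variables of at most $6dk$ edges.

For each sign vector $\tau$ that is forbidden at exactly one vertex, define a test point whose type is that vertex:

$$x_e=\tau_e\hat x_e,\qquad z_{vse}=\begin{cases}\hat z_{vse}&\text{if }s_e=\tau_e,\\5\hat z_{vse}&\text{otherwise.}\end{cases}$$

The parameters again lie in $[1,5/4]$. If $s$ differs from $\tau$ at $v$, the left-hand side of (10) is at most $-5+25/8<-1$. A constraint at $v$ is thus violated only by points of type $v$. The vector $\tau=(1,\dots,1)$ gives a test point, and reversing the sign of an edge $vv'$ turns type $v$ into type $v'$. Since the graph is connected, every type occurs.

By Proposition 4.3, fix the parameters so that $|p|\ge2^{-\gamma}$ for all lines and all test points. At these points we also have $|p-p^*|\le B\,7^d\,2^{-22\gamma}\le2^{-2\gamma}$. So $p$ and $p^*$ have the same sign there.

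Reversing an edge $vv'$ that is absent from $p^*$ does not change the value of $p^*$. For such an edge, $v\in I(p)$ if and only if $v'\in I(p)$. Hence at most $6dk\le\beta|V|/(2t)$ edges leave $I(p)$.

Proposition 4.1 with $\mu=|V|/2$ gives a line with $|V|/(2t)<|I(p)|\le|V|/2$. More than $\beta|V|/(2t)$ edges leave this set, a contradiction. ∎

### 5.3 The Cost of a Tree

Consider all systems (1), in any dimension, that have a tree with at most $T$ leaves and margin $2^{-L}$. Let $N_{d,t}(T,L)$ be the least $N$ such that each of them has a refutation of degree $d$ and order $t$ with at most $N$ cuts.

**Theorem 5.4** *Fix $d,t\ge2$. There are constants $c,C>0$ such that, for $T\ge C$ and $L\ge T^C$,*

$$L^{cT}\le N_{d,t}(T,L)\le L^{CT}\qquad\text{if }d\in\{2,3\},$$

$$L^{c\log T}\le N_{d,t}(T,L)\le L^{C\log T}\qquad\text{if }d\ge4.$$

*The lower bounds hold for bilinear systems over a box, with trees that branch only on signs of variables.*

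**Proof:** A tree with one leaf is replaced by one cut. For other trees, the upper bounds follow from Proposition 3.3, since $D<T\le L$.

For $d\le3$, apply Example 2.4 and Proposition 5.1 with $m=\lfloor T/2\rfloor-1$ and $\epsilon=m2^{-L}$. For $d\ge4$, apply Proposition 5.3 with $|V|$ the largest even integer such that $2^{3|V|/2}\le T$. ∎

Taking $L$ polynomial in $T$ gives systems whose size and trees are polynomial in $T$. On these systems, quadratic and cubic cuts of fixed order need $2^{\Omega(T\log T)}$ steps in the worst case, and cuts of any fixed degree and order need $T^{\Omega(\log T)}$. With the variables $\delta$ of [3], at most $2T-1$ cuts are needed.

Two questions remain open. One is the cost of a tree whose margin is only polynomially small in $T$, a range that Theorem 5.4 does not cover. The other is whether the lower bounds extend to intersection cuts of unbounded order.

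## References

[1] AHMADI A.A., DASH S., HUA Y. and STELLATO B. (2026), "Disjunctive Sum of Squares," arXiv:2605.28674.

[2] ATSERIAS A., LAURIA M. and NORDSTRÖM J. (2016), "Narrow Proofs May Be Maximally Long," *ACM Transactions on Computational Logic* 17, article 19.

[3] AUDET C., HANSEN P., JAUMARD B. and SAVARD G. (2000), "A Branch and Cut Algorithm for Nonconvex Quadratically Constrained Quadratic Programming," *Mathematical Programming* 87, 131–152. Also Report CRPC-TR99783-S, Rice University, 1999.

[4] BALAS E., CERIA S. and CORNUÉJOLS G. (1993), "A Lift-and-Project Cutting Plane Algorithm for Mixed 0-1 Programs," *Mathematical Programming* 58, 295–324.

[5] BASU A., CONFORTI M., DI SUMMA M. and JIANG H. (2023), "Complexity of Branch-and-Bound and Cutting Planes in Mixed-Integer Optimization," *Mathematical Programming* 198, 787–810.

[6] BEAME P., PITASSI T. and SEGERLIND N. (2007), "Lower Bounds for Lovász-Schrijver Systems and Beyond Follow from Multiparty Communication Complexity," *SIAM Journal on Computing* 37, 845–869.

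[7] BEN-SASSON E. and WIGDERSON A. (2001), "Short Proofs Are Narrow: Resolution Made Simple," *Journal of the ACM* 48, 149–169.

[8] BIENSTOCK D., CHEN C. and MUÑOZ G. (2020), "Outer-Product-Free Sets for Polynomial Optimization and Oracle-Based Cuts," *Mathematical Programming* 183, 105–148.

[9] BOLLOBÁS B. (1988), "The Isoperimetric Number of Random Regular Graphs," *European Journal of Combinatorics* 9, 241–244.

[10] COOK W., COULLARD C.R. and TURÁN G. (1987), "On the Complexity of Cutting-Plane Proofs," *Discrete Applied Mathematics* 18, 25–38.

[11] COOK W., KANNAN R. and SCHRIJVER A. (1990), "Chvátal Closures for Mixed Integer Programming Problems," *Mathematical Programming* 47, 155–174.

[12] DEY S.S., JIANG N., KAZACHKOV A., LODI A. and MUÑOZ G. (2026), "Chvátal-Gomory Rounding of Eigenvector Inequalities for QCQPs," arXiv:2604.00932.

[13] EISENBRAND F., HÄHNLE N. and NIEMEIER M. (2011), "Covering Cubes and the Closest Vector Problem," *Proceedings of the 27th Symposium on Computational Geometry*, 417–423.

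[14] FILMUS Y., HRUBEŠ P. and LAURIA M. (2016), "Semantic Versus Syntactic Cutting Planes," *Proceedings of the 33rd Symposium on Theoretical Aspects of Computer Science*.

[15] FLEMING N., GÖÖS M., IMPAGLIAZZO R., PITASSI T., ROBERE R., TAN L.-Y. and WIGDERSON A. (2021), "On the Power and Limitations of Branch and Cut," *Proceedings of the 36th Computational Complexity Conference*.

[16] GÜNLÜK O., JÜNGER P., LINDEROTH J., LODI A. and LUEDTKE J. (2026), "Sparse Cuts for the Positive Semidefinite Cone," arXiv:2603.09864.

[17] KLEE V., LADNER R. and MANBER R. (1984), "Signsolvability Revisited," *Linear Algebra and its Applications* 59, 131–157.

[18] KOJIMA M. and TUNÇEL L. (2000), "Cones of Matrices and Successive Convex Relaxations of Nonconvex Sets," *SIAM Journal on Optimization* 10, 750–778.

[19] SAXENA A., BONAMI P. and LEE J. (2010), "Convex Relaxations of Non-Convex Mixed Integer Quadratically Constrained Programs: Extended Formulations," *Mathematical Programming* 124, 383–411.

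[20] SHERALI H.D. and TUNCBILEK C.H. (1992), "A Global Optimization Algorithm for Polynomial Programming Problems Using a Reformulation-Linearization Technique," *Journal of Global Optimization* 2, 101–112.

[21] URQUHART A. (1987), "Hard Examples for Resolution," *Journal of the ACM* 34, 209–219.
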